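# When Does Asynchronous Voltage Control Need Communication? A Classification for Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication is commonly regarded as necessary for optimal voltage control. This paper shows that the answer depends on the type of asynchrony. We study least-squares voltage regulation with active and reactive power on linearized, balanced radial feeders. Each bus reads only its own voltage, has no clock, and may depart from its set-point by a small fixed amount. Loads and measurement errors have finite total variation.

If the gaps between activations are bounded, even by an unknown constant, a deterministic controller drives the set-points to the optimum without messages, using only coarse network bounds. If the gaps may be unbounded, no deterministic controller can do so, whatever its memory or knowledge of the network. Randomization restores almost sure convergence on every fair schedule that is independent of the random choices, provided that each bus knows one calibration number. No polynomial rate is claimed in this case, and randomization without calibration fails. Finally, under unbounded asynchrony the best worst-case cost ratio of deterministic control without messages is of order $n$ on homogeneous $n$-bus feeders. On all other feeders it is unbounded as the probing margin shrinks.

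## 1. Introduction

Distributed energy resources (DERs) cause voltage excursions in distribution networks, and their active and reactive power can also correct them. The best correction at one bus depends on loads throughout the feeder. Since the devices sample and act at unrelated rates, a basic design question is whether they must exchange messages to find it.

Existing schemes are centralized, distributed or local. Centralized control solves an optimal power flow problem at one location (Farivar et al., 2011). Distributed control uses messages between neighbors. Wang et al. (2019), the starting point of this paper, give an asynchronous controller for homogeneous feeders, on which all lines have the same resistance-reactance ratio. Their analysis assumes bounded delays and uniformly random activation. Magnússon et al. (2020) treat a voltage-constrained problem with general ratios and bounded delays.

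Local control uses no messages. Its standard forms optimize a surrogate objective (Farivar et al., 2013; Zhu and Liu, 2016), and a large class of local laws has equilibria that violate voltage limits (Cavraro et al., 2016; Bolognani et al., 2019). This is sometimes read as excluding every controller that sees only its local history (Magnússon et al., 2020, Section II-C). However, controllers with memory can signal through the plant (Witsenhausen, 1968). A reciprocal network can even evaluate its own gradients (Director and Rohrer, 1969; Scellier and Bengio, 2017), and Dong and Cui (2026) use a related symmetry to learn Volt/VAR gains locally. With a shared clock, probing therefore replaces messages easily. We do not claim that observation as a contribution.

This paper asks what remains possible without the clock. For the optimization problem of Wang et al. (2019), with homogeneity removed, we obtain the following classification. Its precise assumptions are in Sections 2 and 3.

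| Activation schedules | Controller and its network knowledge | Optimum without messages? |
|---|---|---|
| All bounded schedules | Deterministic, coarse bounds | Yes (Theorem 3) |
| All fair schedules | Deterministic, full model | No (Theorem 6, Corollary 7) |
| All fair schedules | Randomized, coarse bounds | No (Theorem 8) |
| All fair schedules | Randomized, coarse bounds and one number per bus | Yes (Theorem 5) |

The second row comes from a structural fact: unbounded asynchrony can reduce any deterministic local controller to a static local curve. The fourth row is the main construction. Time-outs are useless there, so each bus must deduce from its own voltage that all other buses have acted. The table resembles the theory of fault-tolerant consensus (Fischer et al., 1985; Dwork et al., 1988; Ben-Or, 1983), although our model has neither messages nor faults and the proofs are different.

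Section 2 gives the network model and Section 3 states the problem. Section 4 presents two controllers, which are analyzed in Section 5. Section 6 proves the impossibility results. Section 7 determines the role of homogeneity, and Section 8 concludes.

## 2. Preliminaries and System Modeling

### 2.1. Preliminaries

The norm $\|\cdot\|$ is Euclidean and $\mathcal P_\Omega$ is the projection onto $\Omega$. We write $[y]_a$ for the projection of a scalar $y$ onto $[-a,a]$. The *variation* of a sequence $d(t)$ over an interval is the sum of $\|d(t+1)-d(t)\|$ over that interval. A set $\mathcal T\subset\mathbb N$ has *density one* if $|\mathcal T\cap[1,t]|/t\to1$.

### 2.2. System Modeling

Consider a radial feeder with substation $0$ and buses $1,\dots,n$. All lines have positive resistance and reactance. The substation has one outgoing line, which ends at bus $1$. Different outgoing lines would be decoupled and can be treated separately.

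Let $u_j=(p_j,q_j)$ be the controllable injection at bus $j$, and let $v_j$ be the deviation of half the squared voltage magnitude from its reference. The linearized DistFlow equations (Baran and Wu, 1989) give

$$v=Rp+Xq+d=:Gu+d. \tag{1}$$

Here $d$ collects the effects of the loads and the substation voltage. The entries $R_{ij}$ and $X_{ij}$ are the resistance and reactance of the common part of the paths from $0$ to $i$ and from $0$ to $j$. Both matrices are symmetric and positive definite. The inverse $X^{-1}$ is the Laplacian with the inverse line reactances as weights, grounded at bus $0$.

We write $G_{ij}=(R_{ij},X_{ij})$, and note that $G_{j1}=G_{11}$ for all $j$. The feeder is *homogeneous* if $R=KX$ for a constant $K$. Homogeneity is assumed only in Section 7.2.

## 3. Problem Formulation

The optimal voltage control problem is

$$\min_{z\in\Omega}\ f(z)=\tfrac12\|Gz+d\|^2+\sum_jg_j(z_j),\qquad \Omega=\prod_j\Omega_j. \tag{2}$$

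Its optimal value and solution set are $f^*$ and $Z^*$.

**Assumption 1.** Each $\Omega_j\subset\mathbb R^2$ is nonempty, compact and convex. Each $g_j:\mathbb R^2\to\mathbb R_+$ is convex and has a $\vartheta$-Lipschitz gradient.

We order all activity by global events $t=1,2,\dots$, which the buses cannot observe. At event $t$, a possibly empty set of buses wakes. Each waking bus reads its own component of

$$v(t)=Gu(t-1)+d(t)$$

and chooses $u_j(t)$. The other buses hold their outputs. A schedule is *fair* if every bus wakes infinitely often. It is *$\chi$-bounded* if every bus wakes in any $\chi$ consecutive events, and *bounded* if this holds for some $\chi$. These are the activation conditions of total and partial asynchrony (Bertsekas and Tsitsiklis, 1989).

**Assumption 2.** The disturbance $d(t)$, which may include measurement errors, has finite total variation. Its limit $d$ defines problem (2) and satisfies $\|Gz+d\|_\infty<1$ per unit for all $z\in\Omega$.

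**Definition 1.** A *local controller with margin $\delta$* chooses $u_j$ as a function of the past and present readings of bus $j$, subject to $\operatorname{dist}(u_j,\Omega_j)\le\delta$. A *randomized* controller may also draw a private random symbol from a finite set at each wake-up. The controller is *$\delta$-optimal* on a class of schedules if

$$\limsup_{t\to\infty}\ \min_{z^*\in Z^*}\ \max_j\|u_j(t)-z_j^*\|\le\delta$$

holds almost surely for every schedule in the class and every disturbance satisfying Assumption 2. Schedules and disturbances are fixed before the random symbols are drawn.

Our controllers know their own $g_j$ and $\Omega_j$, the constants $\delta>0$ and $\vartheta$, and *coarse bounds* $N,\underline x,\bar x$ such that

$$n\le N,\qquad 0<\underline x\le X_{ij},\qquad R_{ij},X_{ij}\le\bar x .$$

Put $S=N\bar x$ and $\Lambda=2S^2+\vartheta$. Then $\|R\|,\|X\|\le S$, so $\nabla f$ is $\Lambda$-Lipschitz.

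## 4. Asynchronous Voltage Control

Both controllers keep a set-point $z_j\in\Omega_j$ and add a probe of norm at most $\delta$. Let $e=Gz+d$. By symmetry of $R$ and $X$,

$$\nabla_jf(z)=\big((Re)_j,(Xe)_j\big)+\nabla g_j(z_j). \tag{3}$$

If every bus $i$ simultaneously adds active power proportional to $e_i$, then bus $j$ observes $(Re)_j$. Reactive probes give $(Xe)_j$ in the same way. Given an estimate $\gamma_j=(\gamma_j^p,\gamma_j^q)$ of these two numbers, an *update* with stepsize $\alpha$ is

$$z_j\leftarrow\mathcal P_{\Omega_j}\big(z_j-\alpha(\gamma_j+\nabla g_j(z_j))\big). \tag{4}$$

The difficulty is that a bus knows neither which probes the other buses are applying nor what its voltage would be without them.

### 4.1. Bounded asynchrony

The first controller uses long silences to align its probes, in the spirit of beeping protocols (Cornejo and Kuhn, 2010). Given $\chi$, define

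$$k_0=0,\qquad k_\ell=(2\chi+1)^\ell\quad(1\le\ell\le7),$$

$$T=\chi k_7,\qquad Q=(N+1)(T+1+\chi),\qquad Q'=(\chi+1)Q.$$

**Algorithm 1 (deterministic).** Bus $j$ is either listening, with output $u_j=z_j$ and a counter $c_j$, or executing a frame.

*Listening phase.* A wake-up is *loud* if the reading differs from the previous one by more than $\delta\underline x/2$, and *quiet* otherwise. Start a frame if $c_j\ge Q'$, or if the wake-up is loud and $c_j\ge Q$. Otherwise set $c_j\leftarrow0$ on a loud wake-up and $c_j\leftarrow c_j+1$ on a quiet one.

*Frame phase.* Number the wake-ups from $0$, beginning with the one that starts the frame. At wake-up $k_\ell$ perform action $\ell$, and hold the output between actions.

| $\ell$ | Action |
|---|---|
| 0 | Raise a beacon: $u_j\leftarrow z_j+(0,\delta)$ |
| 1 | $u_j\leftarrow z_j$ |
| 2 | $y_j\leftarrow v_j$ and $e_j\leftarrow[y_j]_1$ |
| 3 | $u_j\leftarrow z_j+(\delta e_j,0)$ |
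| 4 | $\gamma_j^p\leftarrow(v_j-y_j)/\delta$ |
| 5 | $u_j\leftarrow z_j+(0,\delta e_j)$ |
| 6 | $\gamma_j^q\leftarrow(v_j-y_j)/\delta$ |
| 7 | Apply (4) with $\alpha=1/\Lambda$, and resume listening with $c_j=0$ |

*Variant for unknown $\chi$.* Let $T_m=2^{2^m}$ for $m\ge1$. A bus holds its set-point until its lifetime number of wake-ups reaches $T_1$. While that number lies in $[T_m,T_m^2)$, it runs Algorithm 1 with $m$ in place of $\chi$, starting in the listening phase. It applies (4) only while the number lies in $[2mT_m,T_m^2/m)$.

### 4.2. Unbounded asynchrony

The second controller also uses the calibration number

$$\sigma_j=\sum_iX_{ji},$$

which is the voltage rise at bus $j$ when all buses inject one unit of reactive power. Define

$$a_1=\frac\delta2,\qquad a_2=\frac{a_1\underline x}{4S},\qquad h=a_2\underline x,\qquad \kappa=\frac h{16S}.$$

**Algorithm 2 (randomized).**

**Input:** $z_j\in\Omega_j$, $u_j=z_j$, $b_j=0$, $\gamma_j=0$, $k=0$, $\mathrm{lo}=+\infty$ and $\mathrm{hi}=-\infty$. All variables are local. At each wake-up, bus $j$ performs three steps.

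**Step 1: Reading phase.** Read $v_j$. Set $\mathrm{lo}\leftarrow\min(\mathrm{lo},v_j)$ and $\mathrm{hi}\leftarrow\max(\mathrm{hi},v_j)$.

**Step 2: Computing phase.**

- (a) If $|v_j-b_j-a_2\sigma_j|<h/2$, set $\gamma_j^p\leftarrow[(v_j-b_j-a_2\sigma_j)/\kappa]_S$.
- (b) If $\mathrm{hi}-\mathrm{lo}>a_1\sigma_j-h/2$, set
$$\gamma_j^q\leftarrow[(\mathrm{hi}-\mathrm{lo}-a_1\sigma_j)/\kappa]_S,\qquad b_j\leftarrow\mathrm{lo},\qquad k\leftarrow k+1.$$
Then apply (4) with $\alpha=k^{-3/4}/\Lambda$, and reset $\mathrm{lo}=+\infty$, $\mathrm{hi}=-\infty$.

**Step 3: Writing phase.** Put $e_j=[b_j]_1$. Draw a mode uniformly from $\{0,1,2\}$ and output

$$u_j=z_j+\begin{cases}(0,0)&\text{in mode }0,\\(0,\ a_1+\kappa e_j)&\text{in mode }1,\\(\kappa e_j,\ a_2)&\text{in mode }2.\end{cases}$$

The readings collected between two resets form a *scan*.

**Remark 1 (Asynchronous update).** Once set-points and loads move slowly, the voltage can sweep almost the full range $a_1\sigma_j$ only if every bus changes its mode. A completed scan thus certifies that all buses have acted. This prevents a fast bus from drifting to its own optimum while others sleep.

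## 5. Optimality and Convergence

### 5.1. Inexact block updates

Let $f(\cdot;d')$ be the objective (2) with disturbance $d'$, and define

$$\Gamma_j(z;d')=\max_{s\in\Omega_j}\langle\nabla_jf(z;d'),z_j-s\rangle\ge0 .$$

These functions are continuous, and convexity gives

$$f(z)-f^*\le\sum_j\Gamma_j(z;d). \tag{5}$$

**Lemma 1.** Let $d^k\to d$ have finite variation. Suppose that $z^{k+1}$ is obtained from $z^k\in\Omega$ by the steps

$$z_j^{k+1}=\mathcal P_{\Omega_j}\big(z_j^k-\alpha_{jk}(\nabla_jf(z^k;d^k)+\varepsilon_{jk})\big),\qquad j\in A_k,$$

where $0<\alpha_{jk}\le1/\Lambda$ and the other blocks are unchanged. Then, for a constant $D>0$,

$$f(z^{k+1};d^k)\le f(z^k;d^k)-\sum_{j\in A_k}\alpha_{jk}\Big(\frac{\Gamma_j(z^k;d^k)^2}{2D^2}-\|\varepsilon_{jk}\|^2\Big). \tag{6}$$

If $\sum\alpha_{jk}\|\varepsilon_{jk}\|^2<\infty$, then $f(z^k)$ converges and $\sum\alpha_{jk}\Gamma_j(z^k;d^k)^2<\infty$. Both sums run over all steps.

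*Proof.* Choose $D\ge\max_j\operatorname{diam}\Omega_j$ so large that $\Gamma_j\le\Lambda D^2$ throughout. Drop the index $k$ and put

$$\mu_j(\Delta)=\langle\nabla_jf,\Delta\rangle+\frac{\|\Delta\|^2}{2\alpha_j}.$$

By smoothness, the objective increases by at most $\sum_j\mu_j(\Delta_j)$, where $\Delta_j$ is the step taken.

Let $\Delta_j^\circ$ minimize $\mu_j$ over $\Omega_j-z_j$. The step $\Delta_j$ minimizes $\mu_j+\langle\varepsilon_j,\cdot\rangle$ over the same set. Since projections are nonexpansive, $\|\Delta_j-\Delta_j^\circ\|\le\alpha_j\|\varepsilon_j\|$. Hence

$$\mu_j(\Delta_j)\le\mu_j(\Delta_j^\circ)+\alpha_j\|\varepsilon_j\|^2.$$

Moving the fraction $\alpha_j\Gamma_j/D^2\le1$ of the way toward the maximizer in the definition of $\Gamma_j$ shows that $\mu_j(\Delta_j^\circ)\le-\alpha_j\Gamma_j^2/(2D^2)$. This proves (6).

On $\Omega$ we have $|f(\cdot;d^{k+1})-f(\cdot;d^k)|=O(\|d^{k+1}-d^k\|)$. The bounded sequence $f(z^k;d^k)$ is therefore nonincreasing up to summable terms, which gives both conclusions. ∎

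### 5.2. Convergence under bounded asynchrony

A *common frame* is one that all buses start within an interval $[t,t+\chi]$.

**Lemma 2.** Suppose that, from event $t_*$ on, all buses run Algorithm 1 on a $\chi$-bounded schedule and the remaining variation of $d(t)$ is less than $\delta\underline x/2$. The states at $t_*$ are arbitrary, and any of the updates (4) may be skipped. Then, after $O(N\chi^{10})$ events, every frame is common and a new one starts every $O(N\chi^{10})$ events. In a common frame, all buses perform action $\ell$ before any performs action $\ell+1$.

*Proof.* A frame occupies at most $T+1$ events, and two frames of the same bus are separated by at least $Q$ events. So the first $Q$ events meet at most one frame of each bus. By the choice of $Q$, they contain $\chi$ consecutive events in which no bus is in a frame.

Let $t_0$ be the first frame start after this stretch. It occurs within $O(\chi Q')$ events, because the counters grow while the outputs are constant. Every bus has a reading of these constant outputs by event $t_0$.

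During $[t_0,t_0+\chi]$, the only output changes are raised beacons. Each beacon increases every voltage by at least $\delta\underline x$, so they cannot cancel. For a bus that did not start at $t_0$, the first wake-up after $t_0$ is therefore loud. That bus either starts a frame or resets its counter.

These frames end by $t_0+\chi+T$, and every counter is zero at some event after $t_0$. Let $t_1$ be the first frame start after $t_0+\chi$. Then

$$t_1>t_0+Q\ge t_0+2\chi+T.$$

All wake-ups in $(t_0+2\chi+T,t_1]$ are quiet. The start at $t_1$ must therefore be caused by a counter reaching $Q'$, which gives

$$t_0+Q'<t_1\le t_0+2\chi+T+\chi(Q'+1).$$

Before $t_1$, every bus has had at least $\lfloor(Q'-2\chi-T)/\chi\rfloor\ge Q$ consecutive quiet wake-ups. Hence every bus joins the frame that starts at $t_1$.

The event $t_1$ is again preceded by $\chi$ events without frames, so the argument repeats. The stated bounds follow from $\chi Q'=O(N\chi^{10})$.

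Finally, action $\ell$ occurs in $[t_1+k_\ell,\ t_1+\chi(k_\ell+1)]$ at every bus, and $\chi(k_\ell+1)<k_{\ell+1}$. ∎

**Theorem 3.** Suppose Assumptions 1 and 2 hold.

1) On every $\chi$-bounded schedule and from any initial state, Algorithm 1 gives $\operatorname{dist}(z(t),Z^*)\to0$. If the disturbance is constant from some event on, then $f(z(t))-f^*\le\epsilon$ holds after
$$O\big(N\chi^{10}(1+\Lambda\operatorname{diam}(\Omega)^2/\epsilon)\big)$$
further events.

2) The variant for unknown $\chi$ gives $\operatorname{dist}(z(t),Z^*)\to0$ on every bounded schedule. It is thus $\delta$-optimal on all bounded schedules.

*Proof.* 1) Lemma 2 eventually applies, and by Assumption 2 the clipping in action 2 is eventually inactive. Let $z^k$ and $d^k$ be the set-points and disturbance at the start of the $k$-th common frame.

By (3) and the order of the actions, the frame performs the step of Lemma 1 at all buses. Its error is at most a constant times the variation of $d(t)$ during the frame, so the errors are summable. Thus $\Gamma_j(z^k;d^k)\to0$ for all $j$, and (5) gives $f(z^k)\to f^*$.

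While action 7 is in progress, only a subset of the buses has updated, and (6) applies to that subset. Hence $f(z(t))\to f^*$. Compactness gives convergence to $Z^*$.

For a constant disturbance the steps are exact. The projected gradient bound $f(z^k)-f^*\le\Lambda\operatorname{diam}(\Omega)^2/(2k)$ (Beck and Teboulle, 2009, Theorem 3.1) then gives the rate.

2) Let the schedule be $\chi$-bounded and take $m\ge\chi$ large. The $k$-th wake-up of a bus occurs at an event in $[k,\chi k]$. Therefore all buses use the parameter $m$ during $[\chi T_m,T_m^2)$, and all updates with this parameter occur during $[2mT_m,T_m^2)$.

The second interval starts at least $mT_m$ events after the first. For large $m$ this exceeds the $O(Nm^{10})$ transient of Lemma 2. So every late update belongs to a common frame, and Lemma 1 applies with summable errors.

For large $m$, the interval $[2m\chi T_m,T_m^2/m)$ contains a common frame in which all buses update. Along these frames all $\Gamma_j$ tend to zero. Since $f(z^k)$ converges, its limit is $f^*$, and the proof ends as in 1). ∎

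### 5.3. Convergence under unbounded asynchrony

For Algorithm 2, let $W(t)=Gz(t-1)+d(t)$ be the voltage without probes. A reading of bus $i$ has the form

$$v_i=W_i+F_i+\pi_i,\qquad F_i=a_1\sum_{j\text{ in mode }1}X_{ij}+a_2\sum_{j\text{ in mode }2}X_{ij}, \tag{7}$$

where $|\pi_i|\le\kappa S=h/16$. Call the reading *pure of type $\ell$* if all buses are in mode $\ell$. For types $0,1,2$, the term $\pi_i$ equals $0$, $\kappa(Xe)_i$ and $\kappa(Re)_i$, respectively.

**Lemma 4.** Always $0\le F_i\le a_1\sigma_i$. At pure readings of types $0,1,2$, the value of $F_i$ is $0$, $a_1\sigma_i$ and $a_2\sigma_i$, respectively. At a reading that is not pure of type $\ell$, $F_i$ differs from the value for type $\ell$ by at least $h$.

*Proof.* Only the last assertion needs an argument. A bus outside mode $0$ contributes at least $a_2\underline x=h$. A bus outside mode $1$ lowers $F_i$ from its maximum by at least $(a_1-a_2)\underline x\ge h$.

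For type $2$, if some bus is in mode $1$, then $F_i\ge a_1\underline x=4a_2S\ge a_2\sigma_i+h$. Otherwise some bus is in mode $0$, and $F_i\le a_2\sigma_i-h$. ∎

**Theorem 5.** Suppose Assumptions 1 and 2 hold. On every fair schedule, Algorithm 2 gives $\operatorname{dist}(z(t),Z^*)\to0$ with probability 1. It is thus $\delta$-optimal on all fair schedules.

*Proof.* Divide the schedule into *rounds*. Each round is the shortest block of events after the previous round in which every bus wakes. Rounds may be arbitrarily long, but they are not random. Put $L_r=\lceil\log^2r\rceil$, and let $\tilde O$ hide powers of $\log r$.

*Step 1: pure readings recur.* Let $\tau_{i,r}$ be the first wake-up of bus $i$ in round $r\ge2$. The modes in force at this reading are $n$ independent uniform draws made in rounds $r-1$ and $r$.

Consider the event that the readings at $\tau_{i,r}$, $\tau_{i,r+2}$ and $\tau_{i,r+4}$ are pure of types $0$, $1$ and $2$. It has probability $27^{-n}$, and such events are independent when their indices are at least six apart. The probability that rounds $r,\dots,r+L_r$ contain no such triple for bus $i$ is at most

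$$(1-27^{-n})^{\lfloor L_r/6\rfloor},$$

which is summable in $r$. By the Borel–Cantelli lemma, almost surely every late window $[r,r+L_r]$ contains such a triple for every bus. We fix such an outcome for the rest of the proof.

*Step 2: no bus updates too often.* Since $\gamma_j$ is clipped, the $k$-th update of a bus has size $O(k^{-3/4})$. At most $n$ updates have a given index $k$, so the sizes of the updates tend to zero as $t\to\infty$.

Consider a late round with its last event removed. Some bus does not wake in this period, so each $F_i$ stays in an interval of length $a_1(\sigma_i-\underline x)$. By (7), a completed scan that lies inside the period requires $W_i$ to vary during the scan by more than

$$a_1\underline x-h/8-h/2\ge3h.$$

Let $s$ be the largest number of updates made by one bus $i$ in the period. At least $s-1$ disjoint scans of bus $i$ lie inside it. The period contains at most $ns$ updates in total, and the variation of $d(t)$ over it tends to zero. Hence

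$$3h(s-1)\le ns\cdot o(1)+o(1).$$

This forces $s\le1$ in late rounds. So every bus eventually updates at most twice per round.

*Step 3: every bus updates often enough.* By Step 2, the variation of $W$ over three consecutive rounds tends to zero. The readings of types $0$ and $1$ in a late triple therefore differ by at least $a_1\sigma_i-h/16-o(1)$. Either a scan ends before the second reading is taken, or both belong to one scan, which then ends.

Thus every bus updates in every late window $[r,r+L_r]$. Its update count in round $r$ lies between $cr/L_r$ and $Cr$, for some constants $c,C>0$. Its stepsize is therefore at least a constant times $r^{-3/4}$ and at most $\tilde O(r^{-3/4})$.

Let $\nu_r$ be the variation of $W$ over rounds $r-6L_r,\dots,r$, and let $\omega_r$ be that of $d(t)$. We obtain

$$\nu_r\le\tilde O(r^{-3/4})+\omega_r\to0. \tag{8}$$

*Step 4: the estimates are accurate.* A scan of bus $i$ that ends in a late round $r$ began at most $L_r+1$ rounds earlier. By (7), the values of $F_i$ at its highest and lowest readings differ by more than

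$$a_1\sigma_i-h/2-h/8-\nu_r>a_1\sigma_i-h.$$

By Lemma 4, the lowest reading is pure of type $0$ and the highest is pure of type $1$.

It follows that $b_i$ is always a value of $W_i$ from the last $2(L_r+1)$ rounds. By Assumption 2, eventually $\|W\|_\infty<1$, so $e_i=b_i$.

Lemma 4 now shows that test (a) succeeds exactly at pure readings of type $2$. Indeed, the tested quantity is at most $h/16+\nu_r$ at those readings, and at least $h-h/16-\nu_r$ at all others. By Step 1, such a reading has occurred within the last $L_r+1$ rounds.

Both components of $\gamma_i$ therefore come from pure readings, and involve only values of $W$ from the last $3(L_r+1)\le6L_r$ rounds. At an update at event $t$ in round $r$,

$$\gamma_i=\big((RW(t))_i,(XW(t))_i\big)+O(\nu_r).$$

Clipping does not increase the error, because both exact values lie in $[-S,S]$.

*Step 5: descent.* By (3), Lemma 1 applies event by event, with errors $O(\nu_r)$. Each increment of $d(t)$ appears in $O(L_r)$ of the terms $\omega_r$. Step 2 and (8) then give

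$$\sum\alpha\|\varepsilon\|^2\le O(1)+\sum_r\tilde O(r^{-3/4})\big(\tilde O(r^{-3/4})+\omega_r\big)<\infty.$$

Hence $f(z(t))$ converges and $\sum\alpha\Gamma_j^2<\infty$.

Suppose that the limit exceeds $f^*$. By (5), at the start of every late window some $\Gamma_j$ exceeds a fixed positive constant. The set-points and the disturbance change by $o(1)$ within the window, and bus $j$ updates there. The window therefore contributes at least a constant times $r^{-3/4}$ to $\sum\alpha\Gamma_j^2$.

Summing over consecutive disjoint windows gives a contradiction, since $\sum_rr^{-3/4}/L_r=\infty$. So $f(z(t))\to f^*$, and compactness completes the proof. ∎

**Remark 2 (Speed).** Theorem 5 is a possibility result. A given pure reading has probability $3^{-n}$, so Algorithm 2 is not a practical design for large feeders. The exponent of $\chi$ in Theorem 3 has not been optimized.

## 6. Limits of Implementation

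We now show that Theorem 5 fails if either randomization or calibration is removed. In Sections 6 and 7, the constants in $O(\delta)$ depend on the feeder and the devices, but not on the controller.

### 6.1. Deterministic controllers and the communication graph

Partition the buses into *groups*. Communication is unrestricted within a group and absent between groups. Local control is the case of singleton groups. Let $G^{\rm off}$ be $G$ with all within-group blocks set to zero.

**Theorem 6.** Consider any deterministic controller with bounded outputs. It may have unlimited memory and know the entire network. There is a map $\zeta_C:\mathbb R^{|C|}\to\mathbb R^{2|C|}$ for each group $C$ with the following property. Given any $w\in\mathbb R^n$, put

$$\zeta=(\zeta_C(w_C))_C,\qquad d=w-G^{\rm off}\zeta.$$

Then there are a fair schedule and a disturbance $d(t)\to d$ of finite variation under which $u(t)\to\zeta$ along a set of events of density one.

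The vector $w_C$ is the voltage that group $C$ would see without its own injections. The theorem says that the group can be made to act as a static function of this voltage.

*Proof.* Define the *isolated run* of $C$ by waking all its members at every event and giving them the readings $G_{CC}u_C+w_C$. The resulting outputs $u_C^1,u_C^2,\dots$ are bounded and depend only on $w_C$. Let $\zeta_C(w_C)$ be one of their cluster points.

Build the schedule in stages $r=1,2,\dots$. In each stage, the groups take turns in a fixed order. During its turn, only group $C$ wakes. It wakes at least once, and continues until its total number $k$ of wake-ups satisfies

$$\|u_C^k-\zeta_C(w_C)\|\le2^{-r}.$$

Every turn is finite, so the schedule is fair.

During the turn of $C$, hold the disturbance at

$$d_C(t)=w_C-\sum_{C'\ne C}G_{CC'}u_{C'},$$

with the other components equal to those of $d$. By induction, each group receives exactly the readings of its isolated run, and so produces the same outputs. As the controller is deterministic, the schedule and the disturbance are determined in advance.

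From stage $2$ on, every sleeping group is within $2^{1-r}$ of its cluster point. Hence $\|d(t)-d\|=O(2^{-r})$ in stage $r$. The disturbance changes $O(n)$ times per stage, so its total variation is finite.

At the end of stage $r$ we have $\|u-\zeta\|=O(2^{-r})$. Insert there a stretch of events in which no bus wakes and $d(t)=d$. Make its length $r$ times the total length of stages $1,\dots,r+1$. The buses cannot observe these stretches, and their union has density one. ∎

On any feeder with $n\ge2$, define the *test devices* by

$$g_j=0\ \text{ for all }j,\qquad \Omega_1=\{(0,q):|X_{11}q|\le\tfrac14\},\qquad \Omega_j=\{0\}\ \text{ for }j\ge2.$$

All buses keep the margin $\delta$, so Theorems 3 and 5 apply to these devices. For $d=(0,\beta,\dots,\beta)+O(\delta)$ with $|\beta|=1/8$ and small $\delta$, the bound in Assumption 2 holds, and

$$f^*=\min_{|y|\le1/4}\tfrac12\big(y^2+(n-1)(y+\beta)^2\big)+O(\delta)=\frac{n-1}{2n}\beta^2+O(\delta). \tag{9}$$

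**Corollary 7.** Take any feeder with $n\ge2$, the test devices, and a sufficiently small margin $\delta$.

1) For every deterministic local controller, there are a fair schedule and a disturbance satisfying Assumption 2 such that $f(u(t))\ge(n-O(\delta))f^*$ on a set of density one.

2) If the communication graph is disconnected, no deterministic controller is $\delta$-optimal on all fair schedules.

*Proof.* Take the connected components as groups, and let $C$ contain bus $1$. Choose $w_C=0$. This fixes $\zeta_1$ and $y=G_{11}\zeta_1$. For $j\notin C$, choose $w_j=y+\beta$ with $\beta=\pm1/8$.

Since $\zeta_j=O(\delta)$ for $j\ge2$ and $G_{j1}=G_{11}$, Theorem 6 gives $d_j=O(\delta)$ on $C$ and $d_j=\beta+O(\delta)$ outside $C$.

For 1), we have $C=\{1\}$. Choose the sign so that $\beta y\ge0$. Then $f(\zeta)\ge(n-1)\beta^2/2-O(\delta)$, and (9) gives the claim.

For 2), the optimal value of $X_{11}q_1$ is $-\beta(n-|C|)/n+O(\delta)$. The two signs give values at least $1/(4n)-O(\delta)$ apart, while $\zeta_1$ is the same for both. ∎

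**Remark 3 (Finite memory).** If each group has finitely many internal states, which determine its outputs, its isolated run is eventually periodic. Each late turn can then be one full period. Without the inserted stretches, the schedule is bounded and the disturbance is eventually constant, yet $u=\zeta$ at the end of every late stage. The unbounded counter in Theorem 3, part 2, is therefore necessary.

### 6.2. Controllers without calibration

A law for bus $1$ that depends only on its own device and the coarse bounds is unchanged when buses $2,\dots,n$ are deleted. The next theorem excludes all such laws.

**Theorem 8.** Take any feeder with $n\ge2$, the test devices, and a sufficiently small margin $\delta$. Consider a randomized local controller whose law at bus $1$ is $\delta$-optimal on all fair schedules of the feeder consisting of bus $1$ alone. On the full feeder, there are a constant disturbance and a fair schedule such that, almost surely, $f(u(t))\ge(n-O(\delta))f^*$ on a set of density one.

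*Proof.* Let $d=(0,\beta,\dots,\beta)$ with $\beta=1/8$. Take any finite initial part of a schedule, and continue it by waking only bus $1$.

Condition on the random symbols drawn in the initial part, which have finitely many outcomes. The outputs of the other buses are then fixed sequences that are eventually constant. Bus $1$ sees exactly the one-bus feeder with disturbance

$$\sum_{j\ge2}G_{1j}u_j(t-1)=O(\delta).$$

The conditioning on its own symbols has positive probability, so its almost sure guarantee still holds. Thus $\limsup_t\|u_1(t)\|=O(\delta)$ almost surely.

For every $r$, we can therefore stop this continuation at a fixed event at which $\|u_1\|=O(\delta)$ with probability at least $1-2^{-r}$. Then wake all other buses once, and repeat with $r+1$. This defines a fair, nonrandom schedule.

By the Borel–Cantelli lemma, almost surely $f(u)=(n-1)\beta^2/2+O(\delta)$ at all but finitely many of the stopping events. Insert idle stretches at these events as in Theorem 6, and compare with (9). ∎

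## 7. Case Studies

Theorems 3 and 5 do not need homogeneity. This section shows analytically that homogeneity decides how much deterministic local control loses under unbounded asynchrony.

### 7.1. Heterogeneous feeders

**Theorem 9.** On every feeder that is not homogeneous, there are devices and a constant $c>0$ with the following property. For every deterministic local controller with sufficiently small margin $\delta$, some fair schedule and some disturbance satisfying Assumption 2 give

$$f^*=O(\delta^2),\qquad f(u(t))\ge c\ \text{ on a set of density one}.$$

*Proof.* Among the lines whose resistance-reactance ratio differs from that of the first line, take one closest to the substation. Let $k$ be its downstream bus. Then $G_{1k}$ and $G_{kk}$ are linearly independent.

Let all costs vanish, and let $\Omega_j=\{0\}$ for $j\ne k$. Let $\Omega_k$ be a disk centered at the origin on which $|G_{jk}z|\le1/4$ for all $j$. Choose $s\in\Omega_k$ with $G_{kk}s=0$ and $G_{1k}s\ne0$.

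Apply Theorem 6 with $w_k=0$, which fixes $\zeta_k$. After replacing $s$ by $-s$ if needed, we have $|G_{1k}(\zeta_k-s)|\ge|G_{1k}s|$. Put $w_j=G_{jk}(\zeta_k-s)$ for $j\ne k$.

Then $d_j=-G_{jk}s+O(\delta)$ for every $j$, so Assumption 2 holds and the set-point $z_k=s$ has cost $O(\delta^2)$. On the other hand, $f(\zeta)\ge|G_{1k}s|^2/2-O(\delta)$. ∎

### 7.2. Homogeneous feeders

Let $R=KX$ and $s_j=Kp_j+q_j$, so that $v=Xs+d$. Let $I_j$ be the range of $s_j$ on $\Omega_j$, and let $\hat g_j(s_j)$ be the least cost of producing $s_j$. This function is convex and lower semicontinuous on the compact interval $I_j$, hence continuous. With $s_j^\circ$ a minimizer, define

$$\psi_j(s)=\operatorname{sign}(s-s_j^\circ)\sqrt{2\big(\hat g_j(s)-\hat g_j(s_j^\circ)\big)}.$$

The function $\psi_j$ is continuous and nondecreasing. Let $\Psi_j$ be a primitive. At each wake-up, bus $j$ applies the droop update

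$$s_j\leftarrow\arg\min_{s\in I_j}\ v_js+\Psi_j(s)+\tfrac S2(s-s_j)^2, \tag{10}$$

and outputs a least-cost point of $\Omega_j$ that produces $s_j$. No probing margin is needed.

**Theorem 10.** Suppose Assumptions 1 and 2 hold and the feeder is homogeneous, with $K$ known. On every fair schedule, (10) gives

$$\lim_{t\to\infty}f(u(t))\le12nf^*.$$

Thus the factor $n$ in Corollary 7 is sharp up to a constant.

*Proof.* *Convergence.* Following Farivar et al. (2013), consider the strictly convex potential

$$\Phi(s)=\tfrac12s^TXs+d^Ts+\sum_j\Psi_j(s_j).$$

Since $\|X\|\le S$, event $t$ lowers this potential, evaluated with $d(t)$, by at least $\frac S2\|s(t)-s(t-1)\|^2$. The disturbance has finite variation, so $\Phi(s(t))$ converges and the increments tend to zero.

Let $\bar s$ be a cluster point, and let $J$ be the set of coordinates that (10) would move at $\bar s$ under disturbance $d$. Then $\bar s$ is the unique minimizer of $\Phi$ with the coordinates in $J$ held fixed.

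Suppose that $J\ne\emptyset$, and take $s(t_k)\to\bar s$. Let $t_k'>t_k$ be the next event at which a bus of $J$ wakes. Any cluster point of $s(t_k'-1)$ agrees with $\bar s$ on $J$ and has the same potential, so it equals $\bar s$. By continuity of (10), the increments at $t_k'$ do not tend to zero, a contradiction.

Hence $s(t)$ converges to the minimizer $\bar s$ of $\Phi$. With $\bar v=X\bar s+d$,

$$\big(\bar v_j+\psi_j(\bar s_j)\big)(s-\bar s_j)\ge0\qquad\text{for all }s\in I_j. \tag{11}$$

*Cost.* Put $g^\circ=\sum_j\hat g_j(s_j^\circ)\ge0$. Taking $s=s_j^\circ$ in (11) gives $|\psi_j(\bar s_j)|\le|\bar v_j|$. The limiting cost is therefore at most $g^\circ+\|\bar v\|^2$.

Let $(s^*,v^*)$ be optimal, and put

$$\varphi=f^*-g^\circ=\tfrac12\sum_j\big((v_j^*)^2+\psi_j(s_j^*)^2\big),\qquad \Delta=\bar v-v^*.$$

Suppose that $\max_i\Delta_i>0$, and take a maximizing bus $j$ closest to the substation. Its parent has a strictly smaller value, with $\Delta_0=0$. Since $X^{-1}$ is the grounded Laplacian,

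$$\bar s_j-s_j^*=(X^{-1}\Delta)_j>0.$$

By (11) and monotonicity, $\bar v_j\le-\psi_j(\bar s_j)\le-\psi_j(s_j^*)$. Therefore

$$\Delta_j\le|\psi_j(s_j^*)|+|v_j^*|\le2\sqrt\varphi.$$

The symmetric argument bounds $-\min_i\Delta_i$. It follows that $\|\bar v\|\le\sqrt{2\varphi}+2\sqrt{n\varphi}$, and the limiting cost is at most $g^\circ+12n\varphi\le12nf^*$. ∎

## 8. Conclusion

This paper has determined when least-squares voltage control on a linearized radial feeder needs messages between buses that have no clocks. Bounded asynchrony can be overcome by deterministic probing. Under unbounded asynchrony, deterministic optimal control requires a connected communication graph. Without messages, its worst-case cost ratio is of order $n$ on homogeneous feeders and unbounded on all others. Private randomness together with one calibration number per bus removes this need, and neither is enough alone.

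The convergence results assume a balanced linear model, a probing margin at every bus, and disturbances of finite variation. Persistent noise, unbalanced phases and the nonlinear AC equations are not covered. It also remains open whether Theorem 5 can be achieved in a number of rounds polynomial in $n$.
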